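# Exponential lower bounds for branch-and-cut with cuts of limited rank on circulant Ramsey models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integer Programming (IP) can be used to find circulant Ramsey colorings and to prove that none of a given order $q$ exists. We show that the second task forces exponentially large branching trees. For all $n\ge m\ge m_0$ and $q\le\binom{m+n}{m}$, every branch-and-cut proof that $K_q$ has no circulant $(m,n)$-coloring, using variable branching and cuts of rank at most $q^c$, has at least $2^{q^c}$ leaves. Here $c>0$ and $m_0$ are absolute constants. The proof may use all Turán inequalities and any number of split cuts or of cuts derived from up to $q^c$ rows. The result persists in the presence of Kalbfleisch's degree inequalities when the ratio $n/m$ and the ratio of the two degree bounds are bounded, up to $O(q^{2/3})$ below the order at which these inequalities alone become infeasible. The main step shows that a shallow tree of linear queries cannot find a forbidden clique in a random circulant coloring.

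*Key words:* Ramsey numbers, Circulant graphs, Branch-and-cut, Communication complexity, Freiman dimension.

## 1. Introduction

An $(m,n)$-coloring of $K_q$ colors the edges blue and red with no blue $K_m$ and no red $K_n$. The Ramsey number $R(m,n)$ is the least $q$ for which there is no such coloring, and $R(m,n)\le\binom{m+n-2}{m-1}$ [8]. Many of the best colorings known for small $m$ and $n$ are circulant. We write $C(m,n)$ for the largest order of a circulant $(m,n)$-coloring.

Furini, Ljubić and San Segundo [10] modeled circulant colorings as an IP and solved it by branch-and-cut. To determine $C(m,n)$, their algorithm has to prove the infeasibility of every larger order, up to a known upper bound on $R(m,n)$. In their experiments the trees were much smaller than those of complete enumeration, but still grew exponentially with $q$. This leaves open whether better branching rules or stronger cuts could remove the growth. For large $m$ we prove that they cannot, within a broad class of rules and cuts.

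### 1.1. Basic notation, definitions and properties

Let $N=\lfloor q/2\rfloor$, and let $d(u,v)\in[N]=\{1,\dots,N\}$ be the cyclic distance of distinct $u,v\in\mathbb Z_q$. A circulant coloring is a vector $z\in\{0,1\}^N$, where $\{u,v\}$ is blue if $z_{d(u,v)}=1$ and red otherwise. We identify the variable $z_d$ with the integer $d$. Let $\mathrm{ex}(s,K_m)$ be the largest number of edges of a $K_m$-free graph on $s$ vertices. The model is

$$\sum_{\{u,v\}\subseteq S} z_{d(u,v)}\le \mathrm{ex}(|S|,K_m)\qquad S\subseteq\mathbb Z_q, \tag{1a}$$

$$\sum_{\{u,v\}\subseteq S} (1-z_{d(u,v)})\le \mathrm{ex}(|S|,K_n)\qquad S\subseteq\mathbb Z_q, \tag{1b}$$

$$0\le z_d\le 1\qquad d\in[N]. \tag{1c}$$

Its integer points are the circulant $(m,n)$-colorings. The *Turán inequalities* (1a) and (1b) are at least as strong as those of [10]. The *Kalbfleisch inequalities* [16] are

$$\sum_{v\ne0}z_{d(0,v)}\le\Delta_b,\qquad \sum_{v\ne0}(1-z_{d(0,v)})\le\Delta_r . \tag{2}$$

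In [10], $\Delta_b+1$ and $\Delta_r+1$ are upper bounds on $R(m-1,n)$ and $R(m,n-1)$.

**Definition 1** (Closure)**.** *Let $P\subseteq[0,1]^N$ be a polytope and $\rho\ge1$ an integer. A $\rho$-row cut for $P$ is an inequality satisfied by all $0/1$ solutions of some system of at most $\rho$ inequalities valid for $P$. Put $P^{(0)}=P$, and obtain $P^{(j+1)}$ by adding to $P^{(j)}$ all its $\rho$-row cuts.*

This is a $0/1$ version of the aggregation closures of [4]. There are finitely many $0/1$ polytopes, so finitely many cuts suffice at each step.

**Definition 2** (Certificate)**.** *A $\rho$-certificate for $P$ is a binary tree whose inner nodes branch on disjunctions $\pi z\le\pi_0\ \vee\ \pi z\ge\pi_0+1$, with $\pi,\pi_0$ integral, such that:*

1. *on each path from the root, all but at most $\rho$ of the disjunctions have the form $z_d\le0\vee z_d\ge1$;*
2. *$P_\ell^{(\rho)}=\emptyset$ for each leaf $\ell$, where $P_\ell$ is $P$ together with the branching constraints leading to $\ell$.*

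The number of cuts and the size of the coefficients are unrestricted. By Farkas' lemma, applied to the two sides of the split, every split cut is a 2-row cut. This includes Chvátal–Gomory, mixed-integer rounding and lift-and-project cuts. Lifted cover inequalities are 1-row cuts. So for $\rho\ge2$, any run that proves infeasibility by variable branching and such cuts, of rank at most $\rho$, gives a $\rho$-certificate with the same tree.

**Observation 1.** *Substituting $z_{d(u,v)}$ for the variable of the edge $\{u,v\}$ turns a $\rho$-certificate for the corresponding model of unrestricted, block-circulant or distance colorings into one for the circulant model. Lower bounds for the circulant model therefore hold for all these models.*

### 1.2. Related works

Krishnamurthy and Moll [17] proposed Ramsey's theorem as a source of hard formulas. For the statement $R(k,k)\le4^k$, Pudlák [19] proved an exponential lower bound on the size of resolution proofs. Lauria [18] proved that cutting-plane proofs of this statement have rank exponential in $k$, which is the closest result to ours. For queries to single edges of a random coloring, lower bounds for finding a clique are due to Conlon, Fox, Grinshpun and He [7]. Gläser and Pfetsch [11] bounded the size of trees with arbitrary disjunctions for other IPs, namely clique-coloring and random formulas.

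The results on Ramsey's theorem concern the model with one variable per edge. They do not transfer to the circulant model, since Observation 1 goes in the other direction. In a circulant coloring one variable colors a whole orbit of edges, and an $m$-clique can depend on only $O(m)$ variables. We know of no earlier lower bound for this model.

Several of our tools come from earlier work. The passage from cutting planes to communication is due to Impagliazzo, Pitassi and Urquhart [15], and Beame and Whitmeyer [3] used it with many players. The density-restoring partition in Section 4 is adapted from Göös, Pitassi and Watson [12]. The Appendix follows Green's method [13] of counting sets through their additive relations. Covering the popular differences by a small random subset is also used by Alon and Pham [1].

### 1.3. Contribution of the paper

**Theorem 1.** *There are absolute constants $c>0$ and $m_0$ such that the following holds for all $n\ge m\ge m_0$ and $q\le\binom{m+n}{m}$. If $\rho\le q^c$, then every $\rho$-certificate for Model (1) has at least $2^{q^c}$ leaves.*

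The theorem covers $q=C(m,n)+1$ and every larger order up to the Erdős–Szekeres bound. It is best possible apart from the values of the constants. Enumeration gives $2^N$ leaves with no cuts, and $N$ rounds of split cuts suffice with no branching [2].

The inequalities (2) have no real solution if $q>\Delta_b+\Delta_r+1$. Just below that order they no longer help.

**Theorem 2.** *For every $\gamma\ge1$ there are $c>0$ and $m_0$ with the following property. Let $m_0\le m\le n\le\gamma m$, $\ \Delta_b\le\Delta_r\le\gamma\Delta_b$, $\ q\le\binom{m+n}{m}$ and*
$$q+(\gamma+1)q^{2/3}\le\Delta_b+\Delta_r .$$
*If $\rho\le q^c$, then every $\rho$-certificate for Model (1)–(2) has at least $2^{q^c}$ leaves.*

Both theorems come from a statement about random colorings. Fix $\lambda\ge1$, and suppose that
$$m\le n,\qquad 0<p\le\tfrac12,\qquad m/\lambda\le p^{10}n\le\lambda m,\qquad q\le M^\lambda,\quad\text{where } M=p^{-m}. \tag{3}$$
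Let $\mu$ be the distribution under which each $z_d$ independently equals 1 with probability $p$. A *linear decision tree* is a binary decision tree whose queries are arbitrary real linear inequalities in $z$. A *forbidden clique* is a blue $K_m$ or a red $K_n$.

**Theorem 3.** *For every $\lambda\ge1$ there are $c_1>0$ and $m_0$ such that the following holds under (3), for $m\ge m_0$. Every linear decision tree of depth at most $D=\lceil M^{c_1}\rceil$ outputs a forbidden clique of $z\sim\mu$, together with its color, with probability at most $1/10$.*

When $q\ge R(m,n)$ every coloring has a forbidden clique, so a union bound over cliques cannot prove this. We take a union bound over *descriptions* instead. A description gives the additive pattern of a clique and says when the algorithm discovers a basis of that pattern. Its length does not involve $q$.

Section 2 converts certificates into linear decision trees. Section 3 introduces the additive patterns. Theorem 3 is proved in Section 4, and Theorems 1 and 2 in Section 5. Logarithms are natural unless a base is shown.

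## 2. From certificates to linear decision trees

**Proposition 1.** *Let $P\subseteq[0,1]^N$ be given by a finite system of inequalities, and let $\rho\ge\log_2(N+1)$ be an integer. If $P$ has a $\rho$-certificate with at most $2^\rho$ leaves, then some linear decision tree of depth at most $7\rho^2$ finds, for every $z\in\{0,1\}^N$, an inequality of the system that $z$ violates.*

*Proof.* We first locate the leaf $\ell$ whose branching constraints $z$ satisfies. Given at least two candidate leaves, some node has between one third and two thirds of them below it. A conjunction of fixings of variables is a single linear query, so $\rho+1$ queries decide whether $z$ reaches this node. Hence $2\rho(\rho+1)$ queries determine $\ell$.

Suppose we know an inequality that is valid for $P_\ell^{(j)}$ and violated by $z$. For $j=\rho$ we may take $0\le-1$. By Farkas' lemma and Carathéodory's theorem, the inequality is implied by a nonnegative combination of at most $N+1$ defining inequalities of $P_\ell^{(j)}$. The point $z$ violates this combination. Repeatedly split the combination into two halves and query the sum of one half. After at most $\rho$ queries we have a violated defining inequality.

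If $j\ge1$, this inequality is either valid for $P_\ell^{(j-1)}$ or a $\rho$-row cut for it. In the second case $z$ violates one of the rows from which the cut was derived, and $\rho$ more queries find that row. Thus we pass from $j$ to $j-1$.

At $j=0$ we obtain a violated defining inequality of $P_\ell$, which cannot be a branching constraint. The number of queries is at most $2\rho(\rho+1)+2\rho^2+\rho\le7\rho^2$. □

## 3. Templates for cliques of circulant graphs

### 3.1. A small family of templates

**Definition 3** (Template)**.** *A template is a finite set $T=-T$ of nonzero vectors in a rational vector space. Its size is $s=|T|/2$, and its dimension $r$ is that of its span. An embedding of $T$ is a linear map $\phi:\mathrm{span}(T)\to\mathbb Q$ that is injective and integer-valued on $T$. The $s$ positive elements of $\phi(T)$ form a copy of $T$.*

**Proposition 2.** *Let $k$ be sufficiently large and $k^{-1/9}\le\varepsilon\le10^{-3}$. There is a family of templates such that:*

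1. *each member has $\varepsilon^2rk/12\le s\le k^2$;*
2. *for each $s$, at most $e^{\varepsilon s}$ members have size $s$;*
3. *for every set $K$ of $k$ integers, $K-K$ contains a copy of a member.*

*Proof.* See the Appendix. □

From now on we assume (3). We write $o(1)$ for a quantity that tends to zero as $m\to\infty$, uniformly in $n,p,q$, with $\lambda$ fixed. Inequalities are asserted for large $m$. Since $1/p=M^{1/m}$ and $M\ge2^m$, each of $1/p$, $n$ and $\log q$ is at most $M^{o(1)}$. Put
$$\delta=\frac{10^{-6}}{24\lambda},\qquad c_1=\frac{\delta}{140},\qquad D=\lceil M^{c_1}\rceil .$$

We apply Proposition 2 once for each color, with the parameters in Table 1. Here $e^{-w}$ is the probability that a variable has the given color. The red choice is admissible because $p\ge n^{-1/10}$ for $m\ge\lambda$.

| color | $k$ | $\varepsilon$ | $w$ |
|---|---|---|---|
| blue | $\lceil m/2\rceil$ | $10^{-3}$ | $\log(1/p)$ |
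| red | $\lceil n/2\rceil$ | $10^{-3}p$ | $\log(1/(1-p))$ |

Table 1: Parameters of the two families of templates.

For both colors $p\le w\le\log(1/p)$ and $\varepsilon\le w/500$. The resulting *blue* and *red templates* have the following properties.

**(T1)** Each template has $s\le n^2$ and $ws\ge\delta r\log M$. For blue this is immediate. For red it follows from $p^3n\ge mp^{-7}/\lambda\ge(\log M)/\lambda$.

**(T2)** At most $e^{ws/500}$ templates of a given color have size $s$.

**(T3)** The variables of any $m$-clique include a copy of a blue template, and those of any $n$-clique include a copy of a red template. Indeed, at least half of the vertices lie in one of the intervals $\{0,\dots,N\}$ and $\{N+1,\dots,q-1\}$, and there cyclic distances are ordinary differences.

As $w\ge p$, summing a geometric series gives, for either color,
$$\sum_{s:\ ws\ge\delta\log M}e^{-ws/8}\le\frac{M^{-\delta/8}}{1-e^{-p/8}}=o(1). \tag{4}$$

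### 3.2. A partition of the variables

Let $\phi$ embed $T$, and let $\tau_1,\dots,\tau_r\in T$ be an ordered basis of its span. The *level* of a variable $\phi(\tau)$ of the copy is the least $b$ with $\tau\in\mathrm{span}(\tau_1,\dots,\tau_b)$.

**Proposition 3.** *The variables can be partitioned into classes $1,\dots,D$ with the following property. Take any blue or red template, any embedding whose copy lies in $[N]$, any ordered basis from the template, and any $i_1,\dots,i_r\in[D]$. Call a variable of the copy* matched *if it has level $b$ and lies in class $i_b$, for some $b$. Then fewer than $s/2$ variables are matched.*

*Proof.* Choose the classes independently and uniformly. For fixed data, the conclusion fails with probability at most
$$2^sD^{-s/2}\le M^{-c_1s/3}\le\exp(-c_1mws/3).$$
An embedding is determined by its values on a fixed basis. So a template has at most $q^r$ relevant embeddings, at most $(2s)^r\le D^r$ ordered bases, and $D^r$ choices of $i_1,\dots,i_r$. By (T1) the product of these numbers is at most
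$$M^{(\lambda+1)r}\le\exp\big((\lambda+1)ws/\delta\big).$$
By (T2), for large $m$ the total failure probability for one color and one size $s$ is at most $e^{-ws/8}$. Now apply (4). □

We fix such a partition.

## 4. Finding a forbidden clique with linear queries

In this section we prove Theorem 3. Fix a linear decision tree of depth at most $D$. For each leaf that outputs a clique and a color, use (T3) to fix a template of that color and a copy of it among the variables of the clique. We call this the *output copy*.

### 4.1. Simulating the tree by a protocol

There are $D$ players, and player $i$ sees the variables of class $i$. In each *turn* of a protocol, one player announces a message that depends on these variables and on the earlier messages. Given the messages, the inputs of the players remain independent.

Write the current query as $\sum_i f_i\le\beta$, where $f_i$ depends only on class $i$, and put $\eta=1/(100D^2)$. Consider the distribution of $f_i$ given the earlier messages. Divide its values greedily into consecutive groups, each of which is a single value or has probability at most $\eta$. Any two consecutive groups have total probability more than $\eta$, so there are at most $2/\eta+1\le2^D$ groups. Each player announces the group containing $f_i$. If these messages determine the answer, the protocol moves on to the next query. Otherwise it aborts.

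The conditional probability of aborting is at most $2D\eta$. To see this, write $f_i=F_i(u_i)$, where $u$ is uniform on $[0,1]^D$ and $F_i$ is the quantile function, extended by constants outside $(0,1)$. All values in the group announced by player $i$ lie between $F_i(u_i-\eta)$ and $F_i(u_i+\eta)$. Let $H=\{y:\sum_iF_i(y_i)\le\beta\}$. An abort requires $u-\eta\mathbf 1\in H$ and $u+\eta\mathbf 1\notin H$. As $H$ is a down-set, this event has probability
$$\Pr(u-\eta\mathbf 1\in H)-\Pr(u+\eta\mathbf 1\in H).$$
The difference is at most the total variation distance of the two shifted vectors, which is at most $2D\eta$.

So the protocol aborts with total probability at most $1/50$. If it reaches a leaf with an output, each player takes one last turn and announces its values on the output copy. Altogether there are at most $D^2+D$ turns. Each has at most $2^D$ possible messages, since $n^2\le D$.

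### 4.2. Guesses and their runs

**Definition 4** (Guess)**.** *A guess consists of a color, a template $T$ of that color, linearly independent vectors $\tau_1,\dots,\tau_l\in T$ with $0\le l\le r$, and positions $1\le j_1<\dots<j_l\le D^5$.*

A template belongs to at most $(2sD^5+1)^r\le D^{7r}$ guesses. Since $D\le M^{2c_1}$, (T1) gives $D^{7r}\le e^{ws/10}$. By (T2),
$$\text{at most }e^{ws/8}\text{ guesses have a given color and template size }s. \tag{5}$$
In particular, the total number of guesses is at most $2n^2\exp(n^2\log(1/p))\le e^D$.

The *run* of a guess follows the protocol on the input $z$ and reveals some extra information. The messages themselves do not depend on the guess. The run maintains:

- for each player $i$, the set $B_i$ of assignments to class $i$ that agree with everything revealed so far;
- for each player $i$, a set $Y_i$ of *fixed* variables, on which all members of $B_i$ agree;
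- a list $Z$ of variables.

Initially the sets $Y_i$ and the list are empty. Each revelation concerns one player. Hence, given the history, $z$ has the distribution $\mu$ conditioned on $\prod_iB_i$.

We identify a partial assignment $\alpha$ with the event that $z$ extends it. Player $i$ is *spread* if $\mu(\alpha\mid B_i)\le\mu(\alpha)^{1/2}$ for every assignment $\alpha$ to a set of unfixed variables of class $i$. All players are spread initially. A turn of player $i$ has three steps.

**Step 1 (test).** Let $a$ be the number of positions $j_b$ that are at most the current length of $Z$. Let $\psi$ be the linear map on $\mathrm{span}(\tau_1,\dots,\tau_a)$ that sends $\tau_b$ to the $j_b$-th entry of $Z$. Reveal and fix every unfixed variable of class $i$ of the form $\psi(\tau)$, with $\tau\in T\cap\mathrm{span}(\tau_1,\dots,\tau_a)$. These variables are called *tested*.

**Step 2 (speak).** Reveal the message of player $i$.

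**Step 3 (restore).** Partition the current $B_i$ as follows, starting with $B'=B_i$. Choose an inclusion-maximal set $I$ of unfixed variables of class $i$ that has an assignment $\alpha$ with $\mu(\alpha\mid B')\ge\mu(\alpha)^{1/2}$. Such a set exists because the empty set has this property. Remove the part $B'\cap\alpha$ from $B'$, and repeat until $B'$ is empty. Then reveal which part contains the player's input, fix the corresponding set $I$, and append it to $Z$. These variables are called *listed*.

All choices are made by fixed rules that do not depend on the guess. By the maximality of $I$, the player is spread again after Step 3.

A guess *wins* if at least $s/2$ variables are tested in its run, and all the tested variables have the color of the guess.

**Proposition 4.** *The probability that some guess wins is $o(1)$.*

*Proof.* Every turn starts with a spread player. If $h$ variables are tested in a turn, the conditional probability that they all have the guessed color is at most $e^{-wh/2}$. Therefore
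$$\mathbf 1[\text{all tested variables have the guessed color}]\cdot\exp\big(\tfrac w2\cdot\#\{\text{tested variables}\}\big)$$
is a supermartingale. So a given guess wins with probability at most $e^{-ws/4}$. The claim follows from (5) and (4). □

**Proposition 5.** *With probability $1-o(1)$, the list has length at most $D^5$ in the run of every guess.*

*Proof.* Fix a guess. Let $\kappa_i\le1$ be the $\mu$-probability of $B_i$, conditioned only on the values of the variables in $Y_i$. Put
$$\Lambda=e^{p|Z|/4}\prod_i\kappa_i^{-1/2},$$
so that $\Lambda=1$ initially. We bound the expected factor by which each step multiplies $\Lambda$.

If Step 1 reveals $\alpha$, then $\kappa_i$ is multiplied by $\mu(\alpha\mid B_i)/\mu(\alpha)$. The expected factor is $\sum_\alpha\sqrt{\mu(\alpha\mid B_i)\mu(\alpha)}\le1$.

In Step 2, $\kappa_i$ is multiplied by the conditional probability of the message. By Cauchy–Schwarz, the expected factor is at most $2^{D/2}$.

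In Step 3, let $u_h=\mu(B'\mid B_i)$ just before the $h$-th part is removed, with the value 0 after the last part. If the $h$-th part is revealed, $\kappa_i$ is multiplied by
$$u_h\,\frac{\mu(\alpha\mid B')}{\mu(\alpha)}\ge u_h\,\mu(\alpha)^{-1/2}\ge u_h\,e^{p|I|/2}.$$
The expected factor is therefore at most $\sum_h(u_h-u_{h+1})u_h^{-1/2}\le\int_0^1u^{-1/2}\,du=2$.

At the end of the run,
$$\mathbb E\,e^{p|Z|/4}\le\mathbb E\Lambda\le\big(2^{1+D/2}\big)^{D^2+D}\le e^{D^3}.$$
Markov's inequality gives $\Pr(|Z|>D^5)\le\exp(D^3-pD^5/4)\le e^{-D^3}$. A union bound over the at most $e^D$ guesses finishes the proof. □

### 4.3. A correct output gives a winning guess

**Proposition 6.** *Suppose that on the input $z$ the protocol does not abort, the tree outputs a forbidden clique with its color, and the list of every run has length at most $D^5$. Then some guess wins on $z$.*

*Proof.* Let $T$ and $\phi$ define the output copy. We consider guesses with the output color and the template $T$. Call such a guess *faithful* if, in its run on $z$, the following hold for every $b\le l$:

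- the $j_b$-th entry of $Z$ is $\phi(\tau_b)$;
- every earlier entry of the form $\phi(\tau)$, $\tau\in T$, has $\tau\in\mathrm{span}(\tau_1,\dots,\tau_{b-1})$.

The guess with $l=0$ is faithful. Suppose that the final list of a faithful guess has an entry $\phi(\tau)$ with $\tau\in T\setminus\mathrm{span}(\tau_1,\dots,\tau_l)$. Take the first such entry. Its position $j$ is at most $D^5$ and exceeds all the $j_b$, so we can extend the guess by $\tau_{l+1}=\tau$ and $j_{l+1}=j$. Step 1 does not use these new data until position $j$ has been filled. So the two runs agree up to the end of the turn that fills it, and the extended guess is faithful.

After at most $r$ extensions we reach a faithful guess with no such entry. We show that it wins.

In its run, the map $\psi$ of Step 1 is always a restriction of $\phi$. Hence every tested variable belongs to the output copy and has the guessed color.

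Each player announces its values on the copy in its last turn, and is spread afterwards. A variable that is constant on $B_i$ cannot be unfixed for a spread player. So every variable of the copy is either tested or listed. In both cases the corresponding vector of $T$ lies in $\mathrm{span}(\tau_1,\dots,\tau_l)$. Thus $l=r$, and $\tau_1,\dots,\tau_r$ is an ordered basis.

Let $i_b$ be the player in whose turn position $j_b$ is filled. Consider a listed variable of the copy that has level $b$ and lies in class $i$. It is listed during a turn of player $i$. By faithfulness its position is at least $j_b$, so position $j_b$ is filled in that turn or earlier. If it had been filled in an earlier turn, Step 1 would have tested the variable before it could be listed. Hence it is filled in the same turn, and $i=i_b$.

Every listed variable of the copy is therefore matched in the sense of Proposition 3. Fewer than $s/2$ variables are matched, so more than $s/2$ are tested. □

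*Proof of Theorem 3.* The protocol aborts with probability at most $1/50$. By Propositions 4, 5 and 6, the tree succeeds with probability at most $1/50+o(1)$. □

## 5. Lower bounds for branch-and-cut

**Proposition 7.** *Assume (3), let $m$ be sufficiently large in terms of $\lambda$, and put $\rho=\lfloor M^{c_1/20}\rfloor$. Suppose that*
$$\Delta_b\ge pq+q^{2/3},\qquad\Delta_r\ge(1-p)q+q^{2/3}. \tag{6}$$
*Then every $\rho$-certificate for Model (1)–(2) has more than $2^\rho$ leaves.*

*Proof.* Suppose there is a smaller certificate. By Proposition 1, some linear decision tree of depth at most $\rho^3$ finds a violated inequality for every $z\in\{0,1\}^N$. Let $z\sim\mu$.

The blue degree has mean $p(q-1)$, and the squares of its coefficients sum to at most $2q$. By (6), a violation of (2) requires a deviation of more than $q^{2/3}$ from this mean. By Chebyshev's inequality, (2) holds with probability at least $1/2$.

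If $q\le D$, a tree of depth $D$ can read all the variables. Theorem 3 then shows that, with probability at least $9/10$, $z$ has no forbidden clique. Some $z$ would satisfy the whole model, which is a contradiction. Hence $q>D\ge\rho^{20}$. By Hoeffding's inequality [14], each inequality in (2) is violated with probability at most $\exp(-q^{1/3})\le e^{-2\rho^3}$.

Next consider a Turán inequality with $|S|>\rho^4$. A random partition into $k-1$ parts shows that $\mathrm{ex}(|S|,K_k)\ge(1-\frac1{k-1})\binom{|S|}2$. We also have $p\le\frac12$ and $\frac1{n-1}\le\frac p2$. So a violation requires the number of blue edges in $S$ to deviate from its mean by at least $\frac p2\binom{|S|}2$. Each variable colors at most $|S|$ of the edges in $S$, so the squares of the coefficients sum to at most $|S|\binom{|S|}2$. By Hoeffding's inequality, the probability of a violation is at most
$$\exp\big(-p^2(|S|-1)/4\big)\le e^{-2\rho^3}.$$

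The tree has at most $2^{\rho^3}$ possible outputs. With probability $1-o(1)$, it therefore outputs a violated Turán inequality with $|S|\le\rho^4$. In that case $S$ contains a forbidden clique, which we find by querying the at most $\rho^8$ variables of $S$. The extended tree has depth at most $\rho^3+\rho^8\le D$, contrary to Theorem 3. □

A certificate remains a certificate when $\rho$ is increased or inequalities are added. Moreover, $q\le M^\lambda$ implies $q^c\le\lfloor M^{c_1/20}\rfloor$ for $c=c_1/(40\lambda)$ and large $m$. It remains to choose $p$ and $\lambda$.

*Proof of Theorem 1.* Take $p=\frac12(m/n)^{1/10}$ and $\lambda=2^{10}$. Then $p^{10}n=m/\lambda$ and
$$q\le(2en/m)^m\le(2^{10}n/m)^m=M^{10}.$$
So (3) holds. Apply Proposition 7 with $\Delta_b=\Delta_r=2q$. □

*Proof of Theorem 2.* Take $p=\Delta_b/(\Delta_b+\Delta_r)$, so that $\frac1{\gamma+1}\le p\le\frac12$, and let $\lambda=(\gamma+1)^{10}$. Then $m/\lambda\le p^{10}n\le\lambda m$ and $q\le2^{m+n}\le M^{\gamma+1}$, so (3) holds. Multiplying $q+(\gamma+1)q^{2/3}\le\Delta_b+\Delta_r$ by $p$ and by $1-p$ gives (6). Apply Proposition 7. □

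## 6. Conclusions

For all sufficiently large $m\le n$, branch-and-cut with variable branching needs $2^{q^{\Omega(1)}}$ leaves to refute Model (1) at any order up to the Erdős–Szekeres bound. This holds even if the full closure of rank $q^c$ is available at every node. By Observation 1 the same is true for the block-circulant, distance and unrestricted models.

The results have three limits. First, $m_0$ is large, so they say nothing about the cases $m=3,4,5$ computed in [10]. Second, when $n/m$ is unbounded, condition (6) need not hold for the degree bounds used in practice. Third, they do not cover cuts of rank above $q^c$, paths with more than $q^c$ general disjunctions, or pruning by symmetry. We leave open whether the total number of nodes and cuts must be exponential for the circulant model when the rank is unrestricted.

## 7. Appendix

### 7.1. Proof of Proposition 2

For a finite set $A\subset\mathbb Z$, let $V(A)$ be the space of functions $f:A\to\mathbb Q$ such that
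$$f(a_1)-f(a_2)=f(a_3)-f(a_4)\quad\text{whenever}\quad a_1-a_2=a_3-a_4 .$$
For $a\in A$, let $\hat a\in V(A)^*$ be evaluation at $a$. The inclusion $A\to\mathbb Q$ belongs to $V(A)$. Evaluation at it is a linear map that sends $\hat a-\hat a'$ to $a-a'$, and by the definition of $V(A)$ it is a bijection from $\hat A-\hat A$ to $A-A$. So every nonempty symmetric subset of $(\hat A-\hat A)\setminus\{0\}$ is a template with a copy in $A-A$.

We use the inequality of Freiman, Heppes and Uhrin [9]: a finite set $X$ of affine dimension $h$ in a real vector space satisfies
$$|X-X|\ge(h+1)|X|-h(h+1)/2 .$$
As $h<|X|$, the right-hand side is at least $(h+1)|X|/2$. The set $\hat A$ spans $V(A)^*$, and each of its elements takes the value 1 on the constant function 1. Its affine dimension is therefore $\dim V(A)-1$, and
$$\dim V(A)\le2|A-A|/|A|. \tag{7}$$

We now assign a template $T$ to each $k$-set $K\subset\mathbb Z$. The required family consists of the templates so obtained, up to linear isomorphism. Property 3 and the bound $s\le k^2$ will be clear from the construction. Write $|K-K|=\sigma k$.

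**Case 1: $\sigma\ge k^{1/8}$.** Take $T=(\hat K-\hat K)\setminus\{0\}$. Then $s\ge\sigma k/4$, and $r\le2\sigma$ by (7). Hence $s\ge rk/8$.

Enumerate $K$ in increasing order, so that $V(K)\subseteq\mathbb Q^k$. This subspace determines $T$. It is defined by $k$ equations, possibly trivial, each chosen from $k^4$ possibilities. Since $\varepsilon s\ge k^{9/8-1/9}/4$, this case gives at most $k^{4k}\le e^{\varepsilon s/2}$ templates of size $s$.

**Case 2: $\sigma<k^{1/8}$.** Call a difference *popular* if at least $k/(4\sigma)$ ordered pairs from $K$ have that difference. At most $k^2/4$ pairs have an unpopular difference. So for some $b\in K$, the difference $a-b$ is popular for at least $3k/4$ elements $a\in K$.

The pairs with a given nonzero difference form disjoint paths. Hence each nonzero popular difference is represented by at least $k^{7/8}/8$ disjoint pairs. Sample the elements of $K$ independently with probability $k^{-1/3}$. A given nonzero popular difference is missing from the difference set of the sample with probability at most $\exp(-k^{5/24}/8)$. The sample has at most $2k^{2/3}$ elements with probability at least $1/2$. After adding $b$, we obtain a set $B\subseteq K$ such that $b\in B$, $|B|\le3k^{2/3}$, and $B-B$ contains all popular differences.

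Put $A=K\cap(b+B-B)$. Then $B\subseteq A$ and $|B-B|\ge|A|\ge3k/4$. Write $|A-A|=\sigma'k$. By (7), $\dim V(A)\le3\sigma'$.

For each $a\in A$ choose $x_a,y_a\in B$ with $a-b=x_a-y_a$, taking $(x_a,y_a)=(a,b)$ if $a\in B$. Every $f\in V(A)$ satisfies
$$f(a)=f(b)+f(x_a)-f(y_a).$$
So restriction to $B$ identifies $V(A)$ with a subspace $V\subseteq\mathbb Q^{|B|}$. Substituting this formula into the equations of $V(A)$ shows that $V$ is defined by equations with eight terms each, and at most $|B|$ of them are needed. Thus there are at most $|B|^{8|B|}$ possibilities for $V$ when $|B|$ is given. In total there are at most $\exp(k^{3/4})$ possibilities for $|B|$, the index of $b$ in $B$, and $V$. Below, hats refer to $V(A)^*=V^*$.

*Case 2a: $\sigma'\le\varepsilon^{-2}$.* Take $T=(\hat B-\hat B)\setminus\{0\}$. Then $s\ge k/4$ and $r\le3\varepsilon^{-2}$, so $s\ge\varepsilon^2rk/12$. The space $V$ determines $T$. Since $\varepsilon s\ge k^{8/9}/4$, this case gives at most $\exp(k^{3/4})\le e^{\varepsilon s/4}$ templates of size $s$.

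*Case 2b: $\sigma'>\varepsilon^{-2}$.* Take $T=(\hat A-\hat A)\setminus\{0\}$. Then $2s+1=\sigma'k$, so $s$ determines $\sigma'$, and $s\ge\sigma'k/4\ge rk/12$. The template is determined by $V$ and the set $\hat A-\hat b$. This set has at most $k$ elements and lies in $\hat B-\hat B$, which has at most $\sigma'k$ elements. The number of choices for it is at most
$$(e\sigma')^k\le e^{\varepsilon\sigma'k/16}\le e^{\varepsilon s/4},$$
because $\log(e\sigma')/\sigma'\le\varepsilon^2\log(e/\varepsilon^2)\le\varepsilon/16$ for $\varepsilon\le10^{-3}$. Including the choice of $V$, this case gives at most $e^{\varepsilon s/2}$ templates of size $s$.

Altogether there are at most $3e^{\varepsilon s/2}\le e^{\varepsilon s}$ templates of size $s$. □
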